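# Selective Kernel Mean Matching in High Dimensions: Exact Weights and Conformal Coverage via Gaussian Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction under covariate shift requires calibration weights. Kernel Mean Matching (KMM) and its selective extension have been proposed for computing them in high dimensions. We determine what these programs output when a low-dimensional signal is embedded among $d$ binary nuisance features, the kernel is Gaussian at the median-heuristic scale, and the sample size $n$ grows like any power of $d$. In the limit, each weight and selection variable is a clipped polynomial of the signal. Gaussian noise enters exactly when $n$ is of the order of an integer power of $d$.

This gives exact limits for coverage, effective sample size and retention. The worst-case coverage error over Lipschitz score laws has order $\log d/\log n$, although the usual bias–variance diagnostic has order $n^{-1/2}$. As the exponent grows between integer powers, selection converges to capped overlap weights. The proof establishes Gaussian equivalence for box-constrained kernel programs at every polynomial scale.

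## 1 Introduction

Conformal prediction turns a fitted model into prediction sets with a prescribed coverage, provided calibration and test data are exchangeable. Under covariate shift, validity can be restored by weighting the calibration scores with the density ratio (Tibshirani et al., 2019). That ratio is hard to estimate when the covariates are high-dimensional.

Laghuvarapu, Deb and Sun (2026) instead obtain the weights by KMM (Huang et al., 2007). Their method, KMM-CP, has a selective version that also weights the test points, as in double weighting (Segovia-Martín et al., 2023). They bound the coverage error through the maximum mean discrepancy (MMD) and the effective sample size (ESS). On 64-dimensional embeddings they find selection variables clustering near $0$ and $1$, except on the dataset with the mildest shift.

Their guarantee is an upper bound, as are those of Yu and Szepesvári (2012) and Zaytsev et al. (2026). In these bounds the dimension is hidden in a norm or an approximation error in the reproducing kernel Hilbert space (RKHS). They leave a basic question open: *in high dimensions, which weights does selective KMM return, and which test points does it keep?*

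For kernel ridge regression, the corresponding question is well understood. With $d^{\ell-1}\ll n\ll d^\ell$ samples it fits polynomials of degree below $\ell$, and the higher degrees act as a ridge penalty (Ghorbani et al., 2021). The transitions $n\asymp d^\ell$ were resolved by Misiakiewicz (2022) and Xiao et al. (2022). Those analyses use the closed form of the estimator. The box constraints of KMM remove that closed form, and they bind on a positive fraction of the sample at every transition.

> **Main Contributions**
>
> 1. We find the limiting law of the weights and selection variables at every polynomial sample size, including the transitions (Theorem 1).
> 2. We derive the limiting coverage and matching upper and lower bounds on its worst-case error (Theorem 2).
> 3. We show that selection is fractional and identify the population it ultimately retains (Proposition 1 and Theorem 3).
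> 4. We prove Gaussian equivalence for strongly convex box-constrained programs with parity features of any fixed degree (Theorem 4).

## 2 Preliminaries

### 2.1 Conformal Prediction with Selective KMM

Let $x_1,\dots,x_n$ be calibration covariates and $x_{n+1},\dots,x_N$ test covariates, where $N=n+m$. Fix $B>1$, $\epsilon>0$ and $\tau\in(0,1]$. For a feature map $\varphi$, selective KMM minimizes

$$
\mathrm{MMD}^2(w,\alpha)=\Big\|\frac1n\sum_{i=1}^n w_i\varphi(x_i)-\frac1m\sum_{j=1}^m\alpha_j\varphi(x_{n+j})\Big\|^2 \tag{1}
$$

subject to $0\le w_i\le B$, $0\le\alpha_j\le1$, $|\bar w-\bar\alpha|\le\epsilon$ and $\bar\alpha\ge\tau$. Bars denote averages. Standard KMM is the case $\tau=1$. We write $\mathrm{ESS}=(\sum w_i)^2/\sum w_i^2$.

Fix a miscoverage level $\alpha_c\in(0,1)$. The prediction set contains the labels whose score is at most $\hat q$, the $w$-weighted $(1-\alpha_c)$-quantile of the calibration scores.

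### 2.2 Covariate Shift in High Dimensions

Observations are independent, with covariates $X=(U,V)$.

- The signal $U\in\mathbb R^r$ has law $P$ in the calibration sample and $Q$ in the test sample. The dimension $r$ and both laws are fixed.
- The score has conditional CDF $g_t(u)$ given $U=u$, in both samples.
- The nuisance $V$ is uniform on $\{\pm1\}^d$ and independent of the signal and score jointly.

Coverage of the selected population is

$$
\mathrm{Cov}_n=\sum_j\alpha_j\,g_{\hat q}(u_{n+j})\Big/\sum_j\alpha_j .
$$

This corresponds to keeping test point $j$ with probability $\alpha_j$.

The kernel is $k(x,x')=\exp(-b\|x-x'\|^2/2d)$ for a fixed $b>0$. Taking the median distance as bandwidth corresponds to $b=1/2$. Fix an integer $\ell\ge1$, put $D=\binom d\ell$, and let $d\to\infty$ with

$$
n/d^{\ell-1}\to\infty,\qquad n/D\to\delta\in[0,\infty),\qquad n/m\to\gamma\in(0,\infty). \tag{2}
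$$

We call $\delta=0$ a *plateau* and $\delta>0$ a *transition*. Every sequence $n\asymp m\to\infty$ bounded by a power of $d$ has a subsequence satisfying (2).

For a multi-index $a$ and weights $W,A$, define the imbalance

$$
\Delta_a(W,A)=\mathbb E_P[WU^a]-\mathbb E_Q[AU^a].
$$

**Assumption 1.** The laws $P,Q$ have bounded support, and $P$ has a density. There are $\eta_0>0$ and measurable functions $w_0(u)\in[\eta_0,B-\eta_0]$ and $\alpha_0(u)\in[0,1]$ with $\Delta_a(w_0,\alpha_0)=0$ for $|a|<\ell$. They satisfy $\mathbb E_Q\alpha_0>\tau$ if $\tau<1$, and $\alpha_0\equiv1$ if $\tau=1$.

Thus finitely many moments can be matched with some slack. We do not require $Q\ll P$.

## 3 Kernel Mean Matching in High Dimensions

### 3.1 The Limiting Weights

The bandwidth enters through two Poisson probabilities,

$$
\pi_\ell=e^{-b}b^\ell/\ell!,\qquad \rho_\ell=\sum_{j>\ell}e^{-b}b^j/j!.
$$

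Let $G$ be standard normal and independent of $U$. Consider pairs $c=(W,A)$ of functions of $(U,G)$, with $U\sim P$ for $W$ and $U\sim Q$ for $A$. Put

$$
\|c\|^2=\mathbb EW^2+\gamma\,\mathbb EA^2,\qquad \Gamma(c)=\mathbb E[GW]+\mathbb E[GA].
$$

The limit problem is to minimize

$$
\mathcal E(c)=\rho_\ell\|c\|^2+\pi_\ell\big(\|c\|-\sqrt\delta\,\Gamma(c)\big)_+^2+\delta\pi_\ell\sum_{|a|=\ell}\frac{\Delta_a(c)^2}{a!} \tag{3}
$$

subject to $0\le W\le B$, $0\le A\le1$, $\mathbb EA\ge\tau$, and $\Delta_a(c)=0$ for $|a|<\ell$. Write $[y]_s^t$ for $y$ clipped to $[s,t]$.

**Theorem 1 (Limit law of selective KMM).** *Assume (2) and Assumption 1. Problem (3) has a unique minimizer $c^*=(W,A)$, and $\mathbb EW=\mathbb EA=\tau$. For a polynomial $f$ of degree at most $\ell$ and constants $\mu,\sigma\ge0$,*

$$
W=\big[f(U)+\sigma G\big]_0^B,\qquad A=\Big[\frac{\mu-f(U)+\sigma G}{\gamma}\Big]_0^1, \tag{4}
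$$

*except that $A\equiv1$ when $\tau=1$. At a transition, $\sigma>0$. On a plateau, $\sigma=0$ and $\deg f<\ell$.*

*Let $(w,\alpha)$ be feasible, computed from the covariates, and within $o_P(1/n)$ of the minimum of (1). Then, weakly in probability,*

$$
\frac1n\sum_{i=1}^n\delta_{(u_i,w_i)}\to\mathrm{Law}(U,W),\qquad \frac1m\sum_{j=1}^m\delta_{(u_{n+j},\alpha_j)}\to\mathrm{Law}(U,A).
$$

*Moreover, $n\,\mathrm{MMD}^2(w,\alpha)\to\mathcal E(c^*)$ and $\mathrm{ESS}/n\to\tau^2/\mathbb EW^2$ in probability.*

On a plateau, (3) minimizes $\mathbb EW^2+\gamma\mathbb EA^2$ under exact moment constraints. Standard KMM therefore converges to capped stable balancing weights (Zubizarreta, 2015), although (1) has no variance penalty. At a transition, the program also tries to cancel sampling noise in $D$ nuisance features. This produces the term $\sigma G$.

### 3.2 Coverage under KMM Reweighting

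Let $F_W(t)=\mathbb E[Wg_t(U)]/\tau$ and $F_A(t)=\mathbb E[Ag_t(U)]/\tau$.

**Corollary 1 (Limiting coverage).** *In the setting of Theorem 1, suppose $F_W,F_A$ are continuous and $F_W(t_*)=1-\alpha_c$ has a unique solution. Then $\mathrm{Cov}_n\to F_A(t_*)$ in probability.*

**Theorem 2 (Coverage error of order $1/\ell$).** *In the setting of Corollary 1:*

1. *If every $g_t$ is $1$-Lipschitz, then $|F_A(t_*)-(1-\alpha_c)|\le C/\ell$. The constant depends only on $r$ and a cube containing the supports.*
2. *If $P,Q$ share all moments of degree at most $\ell$, then $W,A$ depend on $G$ alone and are the same as when $P=Q$. The limiting coverage is that of unweighted conformal prediction.*
3. *There are $P,Q$ on $[-1,1]$ with $\frac12\le dQ/dP\le\frac32$, and $1$-Lipschitz $g_t$, for which*
$$
F_A(t_*)\le1-\alpha_c-\frac{\alpha_c(1-\alpha_c)}{32(\ell+1)}
$$
*for every choice of $b,B,\tau,\gamma,\delta$.*

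For $n\ge d$, the order $1/\ell$ is the order of $\log d/\log n$. In the sense of (2), worst-case coverage error $\varepsilon$ thus takes $n=d^{\Theta(1/\varepsilon)}$ samples, even for a one-dimensional signal with good overlap.

By Theorem 1, the diagnostic $\mathrm{MMD}+\mathrm{ESS}^{-1/2}$ is $O_P(n^{-1/2})$ throughout. In part 3 it even has the same leading constant as under no shift. This is consistent with the bound of Laghuvarapu et al. (2026), whose RKHS norm and approximation error depend on $d$.

### 3.3 Target Selection

**Proposition 1 (Selection is fractional).** *In the setting of Theorem 1, let $\tau<1$.*

1. *At a transition, given any value of $U$, the variable $A$ has atoms at $0$ and $1$ and a positive density between them.*
2. *On a plateau, $\mathbb P(0<A<1)>0$ whenever $Q$ has connected support.*
3. *If $P=Q$, then $W\equiv A\equiv\tau$ and $\mathrm{ESS}/n\to1$ on every plateau. At every transition the limit of $\mathrm{ESS}/n$ is below $1$.*

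A selection variable near zero is therefore not, by itself, evidence of poor support. Support is recovered as the degree grows. Let $p,q$ be densities of $P,Q$ with respect to $P+Q$.

**Theorem 3 (Convergence to overlap weights).** *Let $P,Q$ have bounded support, let $P$ have a Lebesgue density, and let $\tau<\int\min(Bp,q)$. Then Assumption 1 holds for all $\ell$. As $\ell\to\infty$, the plateau solutions converge in $L^2$ to $W=h/p$ and $A=h/q$, where*

$$
h=\min\Big\{Bp,\ q,\ \frac{\lambda pq}{q+\gamma p}\Big\}
$$

*and $\lambda$ is chosen so that $\int h=\tau$.*

Without the two caps, these are the overlap weights of Li, Morgan and Zaslavsky (2018). Selective KMM reaches them without estimating a propensity score.

The implementation of KMM-CP keeps the points with $\alpha_j\ge\theta_0$ and reruns standard KMM on them.

**Corollary 2 (Threshold and refit).** *On a plateau, suppose $Q(A=\theta_0)=0<Q(A>\theta_0)$, and put $Q'=Q(\cdot\mid A>\theta_0)$. If $(P,Q')$ satisfies Assumption 1 with $\tau=1$, the refitted weights and their coverage have the limits given by Theorem 1 and Corollary 1 for $(P,Q')$ with $\tau=1$.*

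In Theorem 2(3) we have $A\equiv\tau$ on a plateau. The lower bound there also applies to the two-stage procedure whenever $\theta_0<\tau$.

## 4 Gaussian Equivalence at Polynomial Sample Sizes

For $J\subset[d]$, let $\chi_J(v)=\prod_{j\in J}v_j$. Define

$$
\psi(v)=(\chi_J(v))_{|J|=\ell}\in\mathbb R^D,\qquad \psi^<(v)=(\chi_J(v))_{1\le|J|<\ell}.
$$

The vector $\psi(V)$ is isotropic, but it is generated by only $d$ bits and has far from Gaussian projections. The optimizer turns out to avoid those directions.

**Theorem 4 (Gaussian equivalence).** *Let $N/D$ have a positive finite limit, and fix $C_0\ge1$. For each $d$, let $\beta\in[1/C_0,C_0]$, and let $h_i$ be deterministic continuous functions on compact intervals $I_i\subset[-C_0,C_0]$. Assume $|h_i|\le C_0$ and that $h_i(c)-c^2/C_0$ is convex. Put*

$$
M=\min_{c_i\in I_i}\ \frac1N\sum_{i=1}^Nh_i(c_i)+\beta\Big\|\frac1N\sum_{i=1}^Nc_i\psi_i\Big\|^2 .
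$$

1. *The values of $M$ for $\psi_i=\psi(v_i)$ and for independent $\psi_i\sim\mathcal N(0,I_D)$ differ by $o_P(1)$.*
2. *For the parity design, the minimizer $\hat c$ satisfies $\|N^{-1}\sum_i\hat c_i\omega_i\psi^<(v_i)\|=o_P(1)$ for any deterministic $|\omega_i|\le C_0$.*

**Connection to earlier universality results.** Program (1) is essentially a support vector machine dual; see Tarr and Imai (2021) for the link with balancing. Dietrich, Opper and Sompolinsky (1999) studied such machines at polynomial sample sizes by the non-rigorous replica method. Montanari and Saeed (2022) proved universality for sub-Gaussian features when the parameter is *restricted* to directions with Gaussian projections. Wen et al. (2025) treated general losses for random features at $n\asymp d^2$, and showed that a low-dimensional non-Gaussian component must be kept. Here $U$ plays that role.

Our last step adapts the free-energy argument of Montanari and Saeed. The new step uses sign symmetry to show that the *unrestricted* optimizer has Gaussian projections, at every degree $\ell$.

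## 5 Results and Discussion

The noise level in (4) solves scalar equations. At a transition, put

$$
\phi=\mathbb P(0<W<B)+\mathbb P(0<A<1)/\gamma,\qquad x=1-\sqrt\delta\,\Gamma(c^*)/\|c^*\|.
$$

Gaussian integration by parts gives $\Gamma(c^*)=\sigma\phi$. Step 1 of Appendix A.3 then gives

$$
\sigma=\frac{\sqrt\delta\,\|c^*\|\,\pi_\ell x}{\rho_\ell+\pi_\ell x},\qquad 1-x=\frac{\delta\phi\,\pi_\ell x}{\rho_\ell+\pi_\ell x}.
$$

As a numerical illustration, take $P=Q$, $\ell=2$, $\delta=\gamma=1$, $b=\tau=1/2$ and $B=30$. Then $\sigma\approx0.44$ and $\mathrm{ESS}/n\approx0.62$. The law of $A$ puts about 13% of its mass at each endpoint. The threshold $\theta_0=0.2$ keeps about 75% of the test points, so a quarter are discarded although there is no shift.

These sizes match the hERG experiment of Laghuvarapu et al. (2026), where $n=m=2017$ and $\binom{64}2=2016$. It has their mildest shift, and they report 76.7% retention. Learned embeddings do not follow our model, so this agreement is only suggestive.

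## 6 Conclusion

In this model, selective KMM matches about $\log n/\log d$ degrees of moments and, on the plateaus, minimizes variance with its remaining freedom. At the transitions it also fits nuisance noise. These effects determine its coverage, ESS and retained population.

The analysis assumes uniform binary nuisance features, a bounded signal of fixed dimension, and scores independent of the nuisance. It gives no rate of convergence in $d$. We analyze the refitting stage only on plateaus.

## Appendix A: Proofs of Theoretical Results

We use symmetrization, Rademacher contraction, McDiarmid's inequality and the following three results.

**Bonami's inequality.** A polynomial $g$ of degree at most $\ell$ on the uniform cube satisfies $\|g\|_4\le3^{\ell/2}\|g\|_2$. By Hölder's inequality, $\|g\|_1\ge3^{-\ell}\|g\|_2$.

**Central limit theorem for chaos** (Nourdin et al., 2010). Let $\ell\ge2$. View $\theta\in\mathbb R^D$ as a symmetric $\ell$-tensor vanishing on diagonals, and let $\theta^{(j)}$ be its $d^j\times d^{\ell-j}$ flattening. If $\|\theta\|\to s$ and $\|\theta^{(j)}\theta^{(j)\top}\|_F\to0$ for $1\le j<\ell$, then $\theta\cdot\psi(V)\Rightarrow\mathcal N(0,s^2)$.

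**Convex Gaussian min-max theorem** (Thrampoulidis et al., 2015). Let $H(c,\theta)$ be continuous and convex-concave on a product of compact convex sets. Let $\Psi,g,g'$ have independent standard normal entries, and put

$$
\Phi=\min_c\max_\theta\{c^\top\Psi\theta+H\},\qquad \Phi'=\min_c\max_\theta\{\|c\|_2\,g\cdot\theta+\|\theta\|_2\,g'\cdot c+H\}.
$$

Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$ and $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.

### A.1 A Decoupling Bound

This lemma follows the decoupling method for matrices with independent columns (Vershynin, 2012). For $s\in(0,1]$, let

$$
\mathcal C_s=\{c\in[-1,1]^N:\|c\|_1\le sN\}.
$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent vectors in a separable Hilbert space. Suppose $\mathbb E\|\xi_i\|^2\le1$ and $\mathbb E\langle\xi_i,\theta\rangle^2\le\lambda\|\theta\|^2$ for all $\theta$. Then*

$$
Z=\sup_{c\in\mathcal C_s}\Big|\sum_{i\ne j}c_ic_j\langle\xi_i,\xi_j\rangle\Big|\quad\text{satisfies}\quad \frac{\mathbb EZ}{N}\le24\sqrt{sN\lambda}+16sN\lambda .
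$$

*Proof.* Averaging over a uniformly random subset $E\subset[N]$ gives

$$
\mathbb EZ\le4\max_E\ \mathbb E\sup_{c,c'\in\mathcal C_s}\sum_{i\in E}c_i\langle\xi_i,\theta_{c'}\rangle,\qquad \theta_{c'}=\sum_{j\notin E}c'_j\xi_j .
$$

Condition on $(\xi_j)_{j\notin E}$. Put $R=\sup_{c'}\|\theta_{c'}\|$ and $K=\frac R2\sqrt{\lambda/s}$; the case $R=0$ is trivial. The inner sum is at most

$$
sNK+\sum_{i\in E}\big(|\langle\xi_i,\theta_{c'}\rangle|-K\big)_+.
$$

Since $(|y|-K)_+\le y^2/4K$, this has conditional mean at most $NR\sqrt{s\lambda}$ for each $c'$.

Let $\zeta=\sum_{i\in E}\varepsilon_i\xi_i$ with independent random signs. By symmetrization and contraction, the expected supremum of the centered sum is at most

$$
2\,\mathbb E\sup_{c'}\langle\zeta,\theta_{c'}\rangle\le2\sqrt{sN}\Big(\sum_{j\notin E}\mathbb E\langle\zeta,\xi_j\rangle^2\Big)^{1/2}\le2N\sqrt{sN\lambda}.
$$

Also $R^2\le\sum_i\|\xi_i\|^2+Z$. With $y=\mathbb EZ/N$ and $a=\sqrt{sN\lambda}$, we obtain

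$$
y\le4a\sqrt{1+y}+8a\le12a+8a^2+y/2. \qquad\blacksquare
$$

### A.2 Proof of Theorem 4

**1. Pass to a bounded dual problem.** Let $L_i(y)=\min_{c\in I_i}\{h_i(c)+cy\}$. This function is $C_0$-Lipschitz, with $|L_i(0)|\le C_0$. The minimax theorem gives

$$
M=\max_\theta\mathcal D(\theta),\qquad \mathcal D(\theta)=\frac1N\sum_iL_i(\theta\cdot\psi_i)-\frac{\|\theta\|^2}{4\beta}.
$$

The unique maximizer is $\hat\theta=2\beta N^{-1}\sum_i\hat c_i\psi_i$.

For a fixed feasible $\bar c$, the variable $\|N^{-1}\sum_i\bar c_i\psi_i\|^2$ has bounded mean and variance $O(1/N)$ in both designs. Comparing $\hat c$ with $\bar c$ shows that $\|\hat\theta\|\le R$ with probability tending to one, for a constant $R\ge1$. We choose $R$ so that, on the same event, this remains true after any perturbations of the $h_i$ by linear functions bounded by $C_0$.

Put $\psi_i^+=(\psi(v_i),\psi^<(v_i))$ in the parity design and $\psi_i^+=\psi_i$ in the Gaussian design. These vectors are isotropic, with dimension of order $N$. Let

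$$
\Omega_s=\sup_{c\in\mathcal C_s}\Big\|\frac1N\sum_ic_i\psi_i^+\Big\|,\qquad \Xi_K=\sup_{\|\theta\|\le R}\frac1N\sum_i|\theta\cdot\psi_i^+|\,\mathbf 1\{|\theta\cdot\psi_i^+|>K\}.
$$

Apply Lemma 1 after dividing $\psi_i^+$ by the square root of its dimension, and bound the diagonal by Cauchy–Schwarz. This gives $\mathbb E\Omega_s^2\le C\sqrt s$.

At most $NR\Omega_1/K$ indicators in $\Xi_K$ are nonzero. Hence $\Xi_K\le R\Omega_s$ whenever $R\Omega_1\le sK$. Taking $s$ small and then $K$ large yields

$$
\Xi_K\to0\ \text{ in probability as }K\to\infty,\text{ uniformly in }d. \tag{5}
$$

Let $\mathcal D_K$ be $\mathcal D$ with $L_i(y)$ replaced by $L_i^K(y)=L_i([y]_{-K}^K)$. On the ball of radius $R$ we have $|\mathcal D_K-\mathcal D|\le C_0\Xi_K$. Changing one observation changes $\mathcal D_K$ uniformly by $O(K/N)$.

**2. Show that the optimizer ignores every small family of directions.** Consider the parity design. Let $\mathcal T$ be a deterministic set of $e^{o(N)}$ unit vectors, and let $|\omega_i|\le1$. We claim that

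$$
\max_{T\in\mathcal T}\Big|\frac1N\sum_i\hat c_i\omega_i\,T\cdot\psi_i^+\Big|=o_P(1). \tag{6}
$$

Truncating $T\cdot\psi^+$ at $K$ and recentering changes these averages by at most $C_0(\Xi_K+1/K)$. By (5) and rescaling, it suffices to treat

$$
F_g=\frac1N\sum_i\hat c_i\omega_ig(v_i)
$$

for $e^{o(N)}$ functions with $|g|\le1$ and $\mathbb Eg(V)=0$.

Multiply all the $v_i$ coordinatewise by the same $z\in\{\pm1\}^d$. This preserves their joint law and the Gram matrix of the $\psi_i$, so it leaves $\hat c$ unchanged. Averaging over $z$ gives $\mathbb EF_g=0$.

Fix a small $\zeta>0$. Let $M_g$ be the minimum after adding $\zeta\omega_ig(v_i)c$ to $h_i(c)$, so that $M_0=M$. Strong convexity gives

$$
M+\zeta F_g-C\zeta^2\le M_g\le M+\zeta F_g. \tag{7}
$$

Let $\tilde M_g$ be the maximum of the corresponding truncated dual over $\|\theta\|\le R$. By step 1, we can fix the truncation level so that, for large $d$, all $|\tilde M_g-M_g|$ are at most $\zeta^2$ with probability at least $1-\zeta^2$.

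McDiarmid's inequality bounds $\mathbb P(|\tilde M_g-\mathbb E\tilde M_g|>\zeta^2)$ by $2e^{-c_\zeta N}$. Take a union bound, including $g=0$, and use (7). With probability at least $1-2\zeta^2$, every $F_g$ is within $C\zeta$ of the deterministic number

$$
(\mathbb E\tilde M_g-\mathbb E\tilde M_0)/\zeta.
$$

Since $|F_g|\le C_0$ and $\mathbb EF_g=0$, these numbers are $O(\zeta)$ uniformly in $g$. Letting $\zeta\downarrow0$ proves (6).

The unit sphere in the coordinates of $\psi^<$ has a $1/2$-net of size $e^{O(d^{\ell-1})}=e^{o(N)}$. Thus (6) proves part 2.

**3. Restrict the dual to directions with Gaussian projections.** For $\ell\ge2$,

$$
\|\theta^{(j)}\theta^{(j)\top}\|_F\le\sqrt{\ell!}\,\|\theta\|\,\|\theta^{(j)}\|_{\mathrm{op}}.
$$

The operator norm is at most twice the maximum of $y^\top\theta^{(j)}y'$ over $1/4$-nets of the two spheres. Each such expression is a linear functional of $\theta$ of norm at most $\sqrt{\ell!}$. Normalizing the nonzero ones gives a set $\mathcal T\subset\mathbb R^D$ of $e^{O(d^{\ell-1})}$ unit vectors. For $\ell=1$, take the coordinate vectors instead.

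We have $\max_{T\in\mathcal T}|T\cdot\hat\theta|=o_P(1)$ in both designs. In the parity design this is (6). In the Gaussian design $\hat\theta$ is rotationally invariant, so it follows from concentration on the sphere. Hence, for some deterministic $\eta_d\to0$, both maximizers lie with probability tending to one in

$$
\Theta=\Big\{\theta:\ \|\theta\|\le R,\ \max_{T\in\mathcal T}|T\cdot\theta|\le\eta_d\Big\}.
$$

Fix $k$. Uniformly over $\theta_1,\dots,\theta_k\in\Theta$, the bounded-Lipschitz distance between the laws of $(\theta_l\cdot\psi_i)_{l\le k}$ in the two designs tends to zero. To see this, pass to a subsequence on which their Gram matrix converges. Then apply the chaos limit theorem to each linear combination, or Lindeberg's theorem when $\ell=1$.

**4. Exchange the observations one at a time.** Fix $K$, $\varepsilon>0$ and $\Lambda>0$. Let $\Theta'\subset\Theta$ be an $\varepsilon$-net with at most $(1+2R/\varepsilon)^D$ points, and put

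$$
F=\frac1{\Lambda N}\log\sum_{\theta\in\Theta'}e^{\Lambda N\mathcal D_K(\theta)}.
$$

The Lipschitz constant of $\mathcal D_K$ on $\Theta$ is at most $C_0\Omega_1+R/2\beta$. In both designs, therefore,

$$
\mathbb E\big|F-\max_\Theta\mathcal D_K\big|\le C\varepsilon+C_\varepsilon/\Lambda .
$$

Let $F_{-i}$ and $\langle\cdot\rangle_{-i}$ be the free energy and Gibbs average with the $i$th term removed. Both are independent of $\psi_i$, and

$$
F=F_{-i}+\frac1{\Lambda N}\log\big\langle e^{\Lambda L_i^K(\theta\cdot\psi_i)}\big\rangle_{-i}.
$$

The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$, where we approximate the logarithm uniformly by a polynomial. The $k$th power of the argument is an average of uniformly bounded Lipschitz functions of $(\theta_l\cdot\psi_i)_{l\le k}$, with $\theta_l\in\Theta$.

By step 3, replacing $\psi(v_i)$ by a Gaussian vector changes $\mathbb EF$ by $o(1/N)$. This is uniform in $i$ and in the other observations. Sum over $i$, then let $\Lambda\to\infty$ and $\varepsilon\to0$. The means of $\max_\Theta\mathcal D_K$ in the two designs differ by $o(1)$.

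Both maxima concentrate by McDiarmid's inequality. Finally, (5) removes the truncation and step 3 removes the restriction to $\Theta$. ∎

### A.3 Proof of Theorem 1

Write $\pi=\pi_\ell$ and $\rho=\rho_\ell$. The *box* means the pointwise constraints on the weights, with the test weights fixed at $1$ when $\tau=1$.

**1. Solve the limit problem.** The functional $\mathcal E$ is continuous and strongly convex on a nonempty closed convex set, so it has a unique minimizer $c^*$. Homogeneity gives $\mathbb EA=\tau$, and $\Delta_0=0$ gives $\mathbb EW=\tau$.

The monomials have a nonsingular Gram matrix under $P$. Adding small polynomials to $w_0$ therefore moves $(\Delta_a)_{|a|<\ell}$ over a neighborhood of zero. With Assumption 1, this yields Lagrange multipliers $y_a$ for $|a|<\ell$ and $y_*\ge0$ for the yield constraint. We take $y_*=0$ when $\tau=1$.

For $|a|=\ell$, put $\bar\lambda_a=\delta\pi/a!$ and $y_a=-2\bar\lambda_a\Delta_a(c^*)$. Linearizing the last term of (3) shows that $c^*$ minimizes

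$$
\mathcal R(c)=\rho\|c\|^2+\pi\big(\|c\|-\sqrt\delta\,\Gamma(c)\big)_+^2-\sum_{|a|\le\ell}y_a\Delta_a(c)-y_*\mathbb EA
$$

over the box. With $\Sigma=\sum_{|a|=\ell}\bar\lambda_a\Delta_a(c^*)^2$, the minimum is

$$
\mathcal R^*=\mathcal E(c^*)+\Sigma-y_*\tau. \tag{8}
$$

Put $t=(\|c^*\|-\sqrt\delta\,\Gamma(c^*))_+$ and $\kappa=\rho+\pi t/\|c^*\|$. The pointwise optimality conditions are (4), with

$$
f(u)=\frac1{2\kappa}\sum_ay_au^a,\qquad \mu=\frac{y_*}{2\kappa},\qquad \sigma=\frac{\pi t\sqrt\delta}{\kappa}.
$$

If $t=0$, then $\sigma=0$ and $\Gamma(c^*)=0$, which gives $t=\|c^*\|>0$. Thus $t>0$, and $\sigma>0$ exactly when $\delta>0$. If $\delta=0$, the coefficients of degree $\ell$ vanish.

**2. Expand the kernel.** Identify $(w,\alpha)$ with $c\in\mathbb R^N$ through $c_i=w_i$ and $c_{n+j}=-(n/m)\alpha_j$. Put $\|c\|_n^2=n^{-1}\sum_{i\le N}c_i^2$. Let

$$
e(u)=e^{-b\|u\|^2/2d},\qquad z_d=e^{-b}\cosh^d(b/d)\to e^{-b}.
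$$

Expanding $e^{bu\cdot u'/d}$ and $\prod_je^{bv_jv_j'/d}$ gives the feature map

$$
\varphi_{a,J}(u,v)=\Big(\frac{z_d\tanh^{|J|}(b/d)\,(b/d)^{|a|}}{a!}\Big)^{1/2}e(u)\,u^a\chi_J(v).
$$

Consider the features with $|a|+|J|>\ell$. Their squared norm tends uniformly to $\rho$. Under either sampling law, their second-moment operator is block diagonal in $J$, and every block has trace $O(d^{-\ell-1})$. Apply Lemma 1 with $s=1$ and $N\lambda=O(1/d)$. These features contribute $\rho\|c\|_n^2+o_P(1)$ to $n\,\mathrm{MMD}^2$.

For the features with $|J|=\ell$ and $a=0$, define

$$
\mathcal B_n(c)=\frac1{nD}\Big\|\sum_ic_i\psi(v_i)\Big\|^2.
$$

Lemma 1 gives $\sup_{\|c\|_\infty\le1}\mathcal B_n(c)=O_P(1)$. When $\delta=0$, it also gives $\mathcal B_n(c)=\|c\|_n^2+o_P(1)$ uniformly. Since $e(u)=1+O(1/d)$ and $z_dD\tanh^\ell(b/d)\to\pi$, these features contribute $\pi\mathcal B_n(c)+o_P(1)$.

Consequently, uniformly on any cube $\|c\|_\infty\le C$,

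$$
n\,\mathrm{MMD}^2=\rho\|c\|_n^2+\pi\mathcal B_n(c)+\sum_{|a|\le\ell}\lambda_a\Delta_{a,n}(c)^2+\mathcal X_n(c)+o_P(1). \tag{9}
$$

Here

$$
\Delta_{a,n}(c)=\frac1n\sum_ic_ie(u_i)u_i^a,\qquad \lambda_a=\frac{nz_d(b/d)^{|a|}}{a!}.
$$

We have $\lambda_a\to\infty$ for $|a|<\ell$ and $\lambda_a\to\bar\lambda_a$ for $|a|=\ell$. The term $\mathcal X_n\ge0$ collects the features with $1\le|J|<\ell$ and $|a|+|J|\le\ell$.

**3. Construct a reference point.** Put

$$
\mathcal R_n(c)=\rho\|c\|_n^2+\pi\mathcal B_n(c)-\sum_{|a|\le\ell}y_a\Delta_{a,n}(c)-y_*\bar\alpha .
$$

We construct a random $c^\circ$ in the box with three properties:

- **(i)** $\mathcal R_n(c^\circ)\to\mathcal R^*$, and $\mathcal R_n(c)\ge\mathcal R^*+\rho\|c-c^\circ\|_n^2-o_P(1)$ uniformly on the box.
- **(ii)** Its empirical laws have the limits stated in the theorem.
- **(iii)** $\|n^{-1}\sum_ic_i^\circ e(u_i)u_i^a\,\psi^<(v_i)\|=o_P(1)$ for $|a|<\ell$.

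*Plateau.* Take $w_i^\circ=W(u_i)$ and $\alpha_j^\circ=A(u_{n+j})$. Up to $o_P(1)$, the function $\mathcal R_n$ is a separable quadratic minimized at this point. The law of large numbers gives (i) and (ii). The squared norm in (iii) has mean $O(d^{\ell-1}/n)$.

*Transition.* Let $c^\circ$ minimize $\mathcal R_n$. Conditionally on the signals, Theorem 4 applies to $(n/N)\mathcal R_n$ with $\beta=\pi N/D$ and a constant $C_0$ not depending on them. Its second part gives (iii).

For polynomials $F_1,F_2$, put

$$
F_n(c)=\frac1n\sum_{i\le n}F_1(u_i,w_i)+\frac1m\sum_{j\le m}F_2(u_{n+j},\alpha_j),
$$

and let $F^*=\mathbb EF_1(U,W)+\mathbb EF_2(U,A)$. For small $|\zeta|$, Theorem 4 also applies to $\mathcal R_n+\zeta F_n$. We may therefore compute its minimum in the Gaussian design. Write

$$
\pi\mathcal B_n(c)=\max_\theta\Big\{\frac1nc^\top\Psi\theta-\frac{D\|\theta\|^2}{4\pi n}\Big\}.
$$

Restrict $\theta$ to a large fixed ball and apply the min-max theorem. With probability tending to one, the restriction changes neither the original nor the auxiliary value. Maximizing over $\theta$ in the auxiliary problem replaces $\mathcal B_n(c)$, up to a uniform $o_P(1)$, by

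$$
\Big(\|c\|_n-\sqrt\delta\Big[\frac1n\sum_{i\le n}G_iw_i+\frac1m\sum_{j\le m}G_{n+j}\alpha_j\Big]\Big)_+^2,
$$

where the $G_i$ are independent standard normals. Call the resulting version of $\mathcal R_n$ by the name $\mathcal R_n'$.

Let $c'$ have weights $W(u_i,G_i)$ and $A(u_{n+j},G_{n+j})$. By the law of large numbers, $\mathcal R_n'(c')\to\mathcal R^*$ and $F_n(c')\to F^*$. The empirical versions of $t$ and $\kappa$ converge as well. The gradient of $\mathcal R'_n$ at $c'$ is thus within $o_P(1)$, in $\|\cdot\|_n$, of a vector satisfying the pointwise optimality conditions of step 1. Strong convexity gives

$$
\mathcal R_n'(c)\ge\mathcal R^*+\rho\|c-c'\|_n^2-o_P(1).
$$

The function $F_n$ is Lipschitz in $\|\cdot\|_n$ on the box. The min-max theorem and Theorem 4 now give

$$
\mathcal R^*+\zeta F^*-C\zeta^2-o_P(1)\le\min(\mathcal R_n+\zeta F_n)\le\mathcal R^*+\zeta F^*+o_P(1).
$$

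At $\zeta=0$, this and strong convexity prove (i). Evaluating at $c^\circ$ gives

$$
\zeta\big(F_n(c^\circ)-F^*\big)\ge-C\zeta^2-o_P(1).
$$

Using both signs of $\zeta$ shows $F_n(c^\circ)\to F^*$. This proves (ii), since the supports are bounded.

**4. Bound the objective from below.** For $|a|<\ell$ and any real $x$,

$$
\lambda_ax^2+y_ax\ge-y_a^2/4\lambda_a\to0.
$$

For $|a|=\ell$, we have $\bar\lambda_ax^2+y_ax\ge-\bar\lambda_a\Delta_a(c^*)^2$. Combine these inequalities with (9), $\bar\alpha\ge\tau$, property (i) and (8). Uniformly over feasible $c$,

$$
\begin{aligned}
n\,\mathrm{MMD}^2&\ge\mathcal R_n(c)+y_*\tau-\Sigma-o_P(1)\\
&\ge\mathcal E(c^*)+\rho\|c-c^\circ\|_n^2-o_P(1).
\end{aligned}\tag{10}
$$

**5. Balance the low-degree features exactly.** Let $\mathcal V$ be the span of $e(u)u^a\chi_J(v)$ over $|a|<\ell$ and $|J|<\ell$, with the Euclidean norm on coefficients. Its dimension is $O(d^{\ell-1})=o(n)$.

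Write a unit vector in $\mathcal V$ as $g=\sum_Jg_J(u)\chi_J(v)$. The sum $\sum_Jg_J(u)^2$ is uniformly bounded, and its $P$-mean is bounded away from zero. Bonami's inequality, applied conditionally on $U$, gives $\mathbb E_P|g|\ge2c_0$ for a constant $c_0>0$.

Symmetrization and contraction bound the expected uniform sampling error by $O(\sqrt{\dim\mathcal V/n})$. With probability tending to one, therefore,

$$
\frac1n\sum_{i\le n}|g(x_i)|\ge c_0\|g\|\qquad\text{for all }g\in\mathcal V. \tag{11}
$$

Let $c^0$ be $(w_0,\alpha_0)$ evaluated on the sample. It satisfies (iii), by the second-moment calculation used for the plateau. Fix $\eta\in(0,1)$ and put $c^\eta=(1-\eta)c^\circ+\eta c^0$. By (ii), (iii) and Assumption 1, the functional

$$
g\mapsto\frac1n\sum_{i\le N}c_i^\eta g(x_i)
$$

has norm $o_P(1)$ on $\mathcal V$.

Each calibration weight of $c^\eta$ can move by $\eta\eta_0$ in either direction. The resulting changes of the functional form a compact convex set, with support function $\eta\eta_0\,n^{-1}\sum_{i\le n}|g(x_i)|$. By (11) and the separation theorem, with probability tending to one some such change cancels the functional exactly.

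Call the corrected point $\tilde c$. It lies in the box. With probability tending to one it satisfies the yield constraint, by the choice of $\alpha_0$. Since $e(u)$ is balanced, its mass mismatch is $O(1/d)<\epsilon$. Hence $\tilde c$ is feasible.

At $\tilde c$, the term $\mathcal X_n$ and the terms with $|a|<\ell$ in (9) vanish. Also $\|\tilde c-c^\circ\|_\infty\le C\eta$. By (i), (ii) and (8), the remaining terms converge at $c^\circ$ to $\mathcal E(c^*)$. The bound on $\mathcal B_n$ then gives

$$
n\,\mathrm{MMD}^2(\tilde c)\le\mathcal E(c^*)+\eta\,O_P(1)+o_P(1),
$$

where the $O_P(1)$ term does not depend on $\eta$.

Let $\eta\downarrow0$ and compare with (10). The rescaled minimum converges to $\mathcal E(c^*)$, and every approximate minimizer satisfies

$$
\|c-c^\circ\|_n=o_P(1). \tag{12}
$$

Property (ii) gives the remaining claims. ∎

## Appendix B: Proofs for Coverage and Selection

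### B.1 Proof of Corollary 1

Given the covariates, the weighted fraction $n^{-1}\sum_iw_i\mathbf 1\{\text{score}_i\le t\}$ has mean $n^{-1}\sum_iw_ig_t(u_i)$ and variance $O(1/n)$.

Approximate $g_t$ in $L^1(P+Q)$ by continuous functions. Since the weights are bounded, Theorem 1 shows that the weighted calibration CDF converges to $F_W(t)$. Likewise, the selected test CDF converges to $F_A(t)$. Both limits are continuous CDFs, so convergence is uniform. Hence $\hat q\to t_*$ and $\mathrm{Cov}_n\to F_A(t_*)$. ∎

### B.2 Proof of Theorem 2

**1. Upper bound.** Jackson's theorem approximates a $1$-Lipschitz function on a cube within $C/\ell$ by a polynomial of degree below $\ell$. The weights balance that polynomial exactly. Thus $\sup_t|F_W(t)-F_A(t)|\le2C/\ell$.

**2. Matching moments.** Replace $W,A$ by their conditional expectations given $G$. This preserves the box, the means and $\Gamma$, and it does not increase $\|c\|$. It makes $\Delta_a=0$ for all $|a|\le\ell$. By uniqueness, $W,A$ already depend on $G$ alone.

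Restricted to such functions, (3) does not depend on $P,Q$. Moreover, $F_W,F_A$ are the unweighted score CDFs.

**3. Lower bound.** Put $k=\ell+1$. Let $P$ be the law of $\cos\vartheta$, where $\vartheta$ is a uniform angle on the upper half-circle. Let $dQ/dP=1-T_k/2$, where $T_k(\cos\vartheta)=\cos k\vartheta$. These laws share all moments of degree at most $\ell$. Assumption 1 holds with $w_0\equiv\alpha_0\equiv1$.

Define $\omega$ by $\omega(0)=0$ and $\omega'(\cos\vartheta)=\sin\vartheta\sin k\vartheta$. Then $|\omega|,|\omega'|\le1$, and integration by parts gives

$$
\mathbb E_P[\omega T_k]=\frac1k\mathbb E[\sin^2\vartheta\,\sin^2k\vartheta]=\frac1{4k}.
$$

For $t\in[0,1]$, let $g_t(u)=t+t(1-t)\omega(u)$. This is a strictly increasing CDF in $t$ and is $1$-Lipschitz in $u$. Part 2 gives

$$
F_A(t)-F_W(t)=-\frac{t(1-t)}{8k}.
$$

Finally, $F_W(t)\le2t$ and $1-F_W(t)\le2(1-t)$. Hence $t_*(1-t_*)\ge\alpha_c(1-\alpha_c)/4$. ∎

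### B.3 Proof of Proposition 1

Part 1 follows from (4) and $\sigma>0$.

On a plateau, $A$ is continuous in $u$ and has mean $\tau$. It takes the value $\tau$ somewhere on a connected support, so it is fractional on a set of positive mass.

If $P=Q$, the argument of B.2(2) shows that the weights depend on $G$ alone. They are constant on a plateau. At a transition $W$ is nonconstant, so $\mathbb EW^2>\tau^2$. ∎

### B.4 Proof of Theorem 3

**1. Verify Assumption 1.** Choose $\kappa<1$ so that $h_0=\kappa\min(Bp,q)$ has integral above $\tau$. Put $\alpha_0=h_0/q$ and $w=h_0/p\le\kappa B$. Choose a set $E$ with $P(E)>0$ on which $w$ is bounded away from zero.

Since $P$ has a density, there is a polynomial $g$ of degree below $\ell$ with $\mathbb E_P[\mathbf 1_EgU^a]=\mathbb E_PU^a$ for $|a|<\ell$. For small $\eta>0$, the function $w_0=w+\eta(1-\mathbf 1_Eg)$ has the required properties.

**2. Pass to the limit.** The plateau solutions are the minimum-norm points of a decreasing sequence of closed convex sets with nonempty intersection. They therefore converge strongly to the minimum-norm point of that intersection.

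Moments determine compactly supported measures. On the intersection, then, $Wp=Aq=h$ with $0\le h\le\min(Bp,q)$ and $\int h\ge\tau$. The squared norm is $\int h^2(1/p+\gamma/q)$. Minimizing $h^2(1/p+\gamma/q)-2\lambda h$ pointwise gives the stated formula. Its integral increases continuously from $0$ to $\int\min(Bp,q)$, so some $\lambda$ gives $\int h=\tau$. ∎

### B.5 Proof of Corollary 2

By (12) and $Q(A=\theta_0)=0$, the retained set differs from $\{j:A(u_{n+j})>\theta_0\}$ in $o_P(m)$ indices. Its empirical signal law thus converges to $Q'$.

In the refit, the test coordinates of $c$ equal $-n/m'$ on the $m'$ retained points and zero elsewhere. Up to a factor $1+o_P(1)$, they agree with a bounded function of the signals outside $o_P(m)$ indices. Apply Lemma 1 with $\xi_i=\psi^<(v_i)/\sqrt N$ and let $s\downarrow0$. The exceptional indices contribute $o_P(1)$ to the norm in (iii).

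Now repeat the plateau case of steps 3–5 in A.3, holding these test coordinates fixed in both $c^\circ$ and $c^0$. Expansion (9) is uniform on cubes, and (11) involves only calibration points. Properties (i) and (ii) follow from separability and the law of large numbers, and (iii) was just checked. This gives the limiting weights, and B.1 gives the coverage. ∎
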